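# A SHORT PROOF OF QUADRATIC-TIME CAUSAL DECOMPOSITION VIA DENSITY SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer causal discovery is useful only if dividing and merging are both cheap and correct. The DEFT framework (Anonymous, 2027) groups $d$ variables by their marginal dependencies. Its main theorem says that $\mathcal O(d^2)$ independence tests identify the causal graph of the groups, and that the resulting subproblems are consistent with the global problem and can be merged in quadratic time. The existing proof rests on an induction whose step examines several kinds of paths between groups. We give a shorter, self-contained proof for the same algorithm under the same assumptions. The algorithm cannot miss a true edge, whatever it conditions on, and this removes the induction. Every false edge is then rejected by writing a marginal density as a product of two factors, and this removes the case analysis of paths.

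## 1 INTRODUCTION

Causal discovery seeks the directed acyclic graph (DAG) behind a joint distribution, and exact methods can need exponentially many independence tests (Spirtes et al., 2000). One remedy is to run a solver $\mathcal A$ on small sets of variables and merge the answers. DEFT (Anonymous, 2027), whose paper we call *the source*, does this with $K$ subproblems in total time

$$\mathcal O(d^2T+KT_{\mathcal A}+d^2), \tag{1}$$

where $T$ bounds the cost of one test and $T_{\mathcal A}$ that of one local solution. By the *main theorem* we mean this bound together with the correctness of the decomposition that achieves it. The source states these claims as its Theorems 1–6, and we prove all six.

**Existing Works.** The only proof of the main theorem that we know is the source's. Its hardest part shows that one conditioning set per pair of groups suffices to recover the graph of groups. These sets depend on the algorithm's earlier answers, so the proof assumes inductively that those answers are exact. It then treats back-door paths, directed paths, and paths opened by conditioning. General results on clustered DAGs (Anand et al., 2023; Wahl et al., 2024; Madaleno et al., 2026) offer another route, at the price of first developing a Markov property for the graph of groups.

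**High-Level Solution.** We rewrite DEFT's conditioning set for a group $R$ as the union of the subproblems already built that contain $R$, with $R$ removed. Adjacent variables are dependent given any set, so each computed subproblem contains the true one. This inclusion is all we need to know about earlier answers. If $R$ is not a parent of the current group, the inclusion places every relevant factor of the density that involves $R$ inside $R$ and its conditioning set. The density then splits, and the tests report independence.

**Contributions.**

1. We prove that DEFT identifies the graph of groups without induction, classification of paths, or any notion of separation in that graph (Theorem 2).
2. We derive the rest of the main theorem from first principles, including two points the source leaves implicit: ties in the ordering of groups, and the cost of forming conditioning sets.

The algorithm and its guarantees are due to the source, and our tools are classical (Section 5). Our contribution is the shorter argument.

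## 2 PRELIMINARIES

**Graphical Models.** Let $G$ be a DAG on a set $\boldsymbol X$ of $d$ variables. We write $\mathrm{Pa}(V)$ for the parents of $V$, $\mathrm{Fa}(V)=\{V\}\cup\mathrm{Pa}(V)$ for its *family*, and $\mathrm{An}(V)$ for its ancestors, including $V$. A set is *ancestral* if it contains the parents of its members. As in the source, the distribution $P$ factorizes:

$$p(\boldsymbol X)=\prod_{V\in\boldsymbol X}p(V\mid \mathrm{Pa}(V)). \tag{2}$$

**Statistical Relations.** We keep the source's two assumptions and its use of exact (oracle) tests.

**Assumption 1 (Faithfulness).** *For distinct $X,Y$ and $Z\subseteq\boldsymbol X\setminus\{X,Y\}$, we have $X\perp\!\!\!\perp Y\mid Z$ under $P$ exactly when $Z$ d-separates $X$ and $Y$ in $G$.*

**Assumption 2 (Causal Sufficiency).** *There are no hidden common causes, so every vertex of $G$ is observed.*

In particular, adjacent variables are dependent given every $Z$, since a single edge cannot be blocked.

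We read $p$ as a density with respect to a product measure, which includes mass functions. This loses no generality. By Assumption 1, all test outcomes depend only on $G$, and every DAG has a faithful discrete distribution (Meek, 1995, Theorem 5).

Every conditional independence we need comes from the following standard observation, proved in Appendix A.1.

**Lemma 1 (Splitting).** *Let an ancestral set $A$ be the disjoint union of $U$, $Z$ and $W$. Suppose that each family $\mathrm{Fa}(V)$, $V\in A$, that meets $U$ is contained in $U\cup Z$. Then $U\perp\!\!\!\perp W\mid Z$.*

## 3 THE GUARANTEES OF DEFT VIA DENSITY SPLITTING

### 3.1 An Overview

The main theorem consists of four claims, all under Assumptions 1 and 2.

**A. Global structure.** Marginal tests order the groups, and Algorithm 1 finds their graph (Theorems 1 and 2; the source's Theorems 1 and 5).

**B. Local problems.** A pair of variables assigned to a subproblem can be separated there whenever it can be separated at all (Theorem 3; the source's Theorem 2).

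**C. Global solution.** Acyclic local solutions merge into a DAG (Theorem 4; the source's Theorem 3).

**D. Complexity.** The procedure uses $\mathcal O(d^2)$ tests outside the local solver and runs in time (1) (Theorem 5; the source's Theorems 4 and 6).

### 3.2 Groups and Their Causal Graph

The following definitions are those of the source.

**Definition 1 (Groups).** Let $\Phi(X)$ consist of $X$ and all variables marginally dependent on $X$. The *groups* are the classes of variables with the same set $\Phi(X)$. The *characteristic number* of a group is the size of this set. We list the groups as $R_1,\dots,R_K$ so that their characteristic numbers satisfy $\tau_1\le\dots\le\tau_K$, breaking ties arbitrarily.

**Definition 2 (Graph of Groups and Subproblems).** For $i\ne k$, the graph $G_{\mathrm R}$ has the edge $R_i\to R_k$ when $G$ has an edge from a member of $R_i$ to a member of $R_k$. The *subproblem* $S_k$ is the union of $R_k$ and its parent groups.

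Directly from the definition,

$$V\in R_k\quad\Longrightarrow\quad \mathrm{Fa}(V)\subseteq S_k. \tag{3}$$

**Theorem 1 (Order).** *If $R_i\to R_k$ in $G_{\mathrm R}$, then $\tau_i<\tau_k$, and hence $i<k$.*

The proof is in Appendix A.2. It follows that $G_{\mathrm R}$ is acyclic, that no group descends from one with a larger characteristic number, and that each set $A_k=R_1\cup\dots\cup R_k$ is ancestral.

**Building the graph of groups.** DEFT tests $R_i$ against a later group $R_k$, conditioning on the parents, children and spouses of $R_i$ found so far. We record its findings as sets $\hat S_k$, the union of $R_k$ and the parent groups found for it.

> **Algorithm 1** (the source's Algorithm 1, in this notation)
>
> For $k=1,\dots,K$, set $\hat S_k\leftarrow R_k$, and then for $i=1,\dots,k-1$:
>
> 1. Form the set
> $$Z_{ik}=\Big(\bigcup\{\hat S_j: j<k,\ R_i\subseteq \hat S_j\}\Big)\setminus R_i. \tag{4}$$
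> 2. If some $X\in R_i$ and $Y\in R_k$ are dependent given $Z_{ik}$, output the edge $R_i\to R_k$ and add $R_i$ to $\hat S_k$.

Formula (4) is exactly DEFT's conditioning set. The term $j=i$ supplies the parents of $R_i$. Every other term supplies a child of $R_i$ and that child's other parents, which are the spouses. All children of $R_i$ known at the time of the test have index below $k$.

**Theorem 2 (Identifiability).** *Algorithm 1 outputs $G_{\mathrm R}$; equivalently, $\hat S_k=S_k$ for all $k$. This remains true if each $Z_{ik}$ is enlarged arbitrarily within $A_{k-1}\setminus R_i$.*

The proof, in Appendix A.3, is the center of this paper.

### 3.3 Problem Decomposition

As in the source, subproblem $k$ is responsible for pairs inside $R_k$ and for pairs joining $R_k$ to a parent group.

**Theorem 3 (Correctness and Completeness).** *Let $X,Y\in S_k$ be distinct, with at least one in $R_k$. Some subset of $\boldsymbol X\setminus\{X,Y\}$ d-separates them if and only if some subset of $S_k\setminus\{X,Y\}$ does.*

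This is a second application of Lemma 1 (Appendix A.4).

### 3.4 Local Solutions and Their Aggregation

DEFT runs $\mathcal A$ on each $S_k$. From the answer it keeps the graph $\hat G_k$ inside $R_k$. It also keeps the edges between $S_k\setminus R_k$ and $R_k$, directing them into $R_k$. The output $\hat G$ is the union of all edges kept.

**Theorem 4 (Aggregation).** *If every $\hat G_k$ is a DAG, so is $\hat G$. If each local solution has the correct directed edges inside $R_k$ and the correct adjacencies between $R_k$ and $S_k\setminus R_k$, then $\hat G=G$.*

See Appendix A.5 for the proof.

### 3.5 Time Complexity Analysis

Let $T$ bound the cost of a test, including reading its arguments. Let $T_{\mathcal A}$ bound the cost of solving a subproblem, whose answer is an adjacency matrix.

**Theorem 5 (Complexity).** *Decomposition uses at most $d(d-1)$ tests and $\mathcal O(d^2T)$ time. Aggregation takes $\mathcal O(d^2)$ time. The total time is therefore (1).*

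*Proof.* Each pair of variables is tested once for $\Phi$ and at most once in Algorithm 1. To obtain the ordered groups, radix-sort the rows of the $d\times d$ indicator matrix of $\Phi$, with the row sum as leading key. This takes $\mathcal O(d^2)$ time.

With $Z_{ii}=\emptyset$, the set $Z_{ik}$ is either $Z_{i,k-1}$ or its union with $\hat S_{k-1}\setminus R_i$. On sorted lists of group indices, this union takes time linear in the length of the result. The next test reads that result, so the cost is $\mathcal O(T)$ per pair of groups.

The solver is called $K$ times. Aggregation reads each pair of variables from at most one local solution, that of the later of their groups. □

## 4 COMPARISON OF PROOFS

### 4.1 Improvement over the Original Proof

Table 1 lists the steps that change. For Theorems 3 and 4 the source's arguments are already short, and we follow their ideas.

Table 1: **Steps in the two proofs.**

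| Task | Source | This paper |
|---|---|---|
| Use earlier answers | Induction showing they are exact | $S_j\subseteq\hat S_j$, which holds outright |
| Reject a false edge | Separate arguments for parents, children, spouses and later groups | One chain of inclusions, (5) |
| Relate groups to variables | Path blocking in $G_{\mathrm R}$, with its validity for $P$ left implicit | Only the definitional fact (3) |
| Order the groups | Path extension and a weak inequality | Proper inclusion, which also settles ties |
| Count tests | Expansion of a square and Cauchy–Schwarz | No pair is tested more than twice |

### 4.2 Improvement over a Proof from General Results

The shortest alternative we can assemble from the literature has four steps:

1. Order the groups by inclusion of dependence sets (Textor et al., 2015).
2. Show that $P$ is Markov to the quotient DAG $G_{\mathrm R}$ (Madaleno et al., 2026).
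3. Restrict to an ancestral set and apply separation in its moral graph (Lauritzen et al., 1990).
4. Show inductively, using faithfulness, that the learned Markov blankets are the true ones.

Our proof keeps the first step and needs neither the second step nor the induction. Of the third, it uses only the factorization in Lemma 1, which we prove in full.

## 5 RELATED WORKS

**Marginal independence.** Orienting edges by inclusion of dependence sets goes back to Pearl & Wermuth (1994). Our common-ancestor argument for Theorem 1 appears in the proof of Lemma 4.5 of Textor et al. (2015). The partition into groups also underlies the DAG-reduction of Deligeorgaki et al. (2022) and the marginal coarsening of Madaleno et al. (2026).

**Factorization and edge tests.** Lemma 1 is the elementary step behind the moral-graph criterion of Lauritzen et al. (1990). The observation that true edges survive every test, so that computed neighborhoods contain the true ones, is borrowed from the correctness proof of the PC algorithm (Spirtes et al., 2000). Given an order, the classical edge test conditions on all other predecessors (Wermuth & Lauritzen, 1983). Its correctness does not by itself justify DEFT's smaller sets. Theorem 2 covers both choices and all those in between.

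**Graphs of groups.** Anand et al. (2023), Wahl et al. (2024) and Madaleno et al. (2026) transfer separation and Markov properties from variables to groups. Faithfulness does not transfer in general (Parviainen & Kaski, 2017). Our proof draws all dependencies and independencies from $G$ itself and needs no such transfer.

## 6 CONCLUSION

The correctness of DEFT follows from three facts: dependence sets grow along edges, adjacent variables cannot be separated, and a density that splits gives a conditional independence. Once the conditioning sets are written as unions of subproblems, these facts identify the graph of groups directly. The quadratic bound follows by counting pairs.

## A PROOFS

### A.1 Proof for Lemma 1

Integrate the variables outside $A$ out of (2), children before parents. Such a variable has no child in $A$, so at its turn it occurs only in its own factor, which integrates to 1. Hence

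$$p(A)=\prod_{V\in A}p(V\mid\mathrm{Pa}(V))=f(U,Z)\,g(Z,W),$$

where $f$ collects the factors whose family meets $U$ and $g$ collects the rest. For each fixed value of $Z$, this is a function of $U$ times a function of $W$. □

### A.2 Proof for Theorem 1

By faithfulness, two distinct variables are dependent exactly when a path without colliders joins them, that is, when they have a common ancestor. (Such a path has the form $\cdot\leftarrow\dots\leftarrow C\to\dots\to\cdot$, where $C$ may be an endpoint. Conversely, directed paths from a topologically last common ancestor form such a path.) Thus

$$\Phi(X)=\{V:\mathrm{An}(V)\cap\mathrm{An}(X)\neq\emptyset\}.$$

An edge $X\to Y$ gives $\mathrm{An}(X)\subseteq\mathrm{An}(Y)$, so $\Phi(X)\subseteq\Phi(Y)$. If $X$ and $Y$ lie in different groups, the inclusion is proper. □

### A.3 Proof for Theorem 2

*No parent is missed.* If $R_i\to R_k$, then $i<k$ and some $X\in R_i$ is adjacent to some $Y\in R_k$. They are dependent whatever $Z_{ik}$ is, so $R_i$ is added to $\hat S_k$. Hence $S_j\subseteq\hat S_j$ after round $j$, for every $j$.

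*Nothing else is added.* Let $i<k$ and $R_i\not\subseteq S_k$. Take any $V\in A_k$ whose family meets $R_i$, say $V\in R_j$ with $j\le k$. By (3), the set $S_j$ meets $R_i$, and since it is a union of groups it contains $R_i$. Therefore $j<k$, and $\hat S_j$ is one of the sets in the union (4). This gives

$$\mathrm{Fa}(V)\subseteq S_j\subseteq\hat S_j\subseteq R_i\cup Z_{ik}. \tag{5}$$

Apply Lemma 1 with $A=A_k$, $U=R_i$ and $Z=Z_{ik}$. Since $U\cup Z\subseteq A_{k-1}$, the remainder $W$ contains $R_k$. So every $X\in R_i$ and $Y\in R_k$ are independent given $Z_{ik}$, and $R_i$ is not added.

Both paragraphs apply unchanged when $Z_{ik}$ is enlarged within $A_{k-1}\setminus R_i$. □

### A.4 Proof for Theorem 3

The "if" direction is immediate. For the converse, suppose the two variables can be separated, so that they are not adjacent. Name them so that $Y\in R_k$ and $Y\notin\mathrm{An}(X)$. Acyclicity allows this if both lie in $R_k$, and Theorem 1 allows it otherwise.

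The ancestral set $A=\mathrm{An}(X)\cup\mathrm{An}(Y)$ contains no child of $Y$, so its only family containing $Y$ is $\mathrm{Fa}(Y)$. Lemma 1, with $U=\{Y\}$ and $Z=\mathrm{Pa}(Y)$, gives $X\perp\!\!\!\perp Y\mid\mathrm{Pa}(Y)$. By faithfulness this is a d-separation, and by (3) the separating set lies in $S_k$. □

### A.5 Proof for Theorem 4

By Theorem 1, the group index never decreases along an edge of $\hat G$. A directed cycle would therefore stay in one group and be a cycle of some $\hat G_k$.

For the second claim, (3) shows that subproblem $k$ contributes exactly the edges of $G$ with head in $R_k$. These edge sets together make up $G$. □

## B LIMITATIONS

Like the source's guarantees, these results assume exact tests. Conditioning sets and subproblems can be large, so $T$ and $T_{\mathcal A}$ may grow with $d$.

The restriction on pairs in Theorem 3, which the source also makes, cannot be dropped. Take the DAG with edges $U\to X\leftarrow C\to Y\leftarrow V$ and $X\to W\leftarrow Y$. All its groups are singletons, and the subproblem of $W$ is $\{X,Y,W\}$. The set $\{C\}$ separates $X$ from $Y$, but neither $\emptyset$ nor $\{W\}$ does.
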